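# On the Regularity of Trust Region-CG Algorithms Truncated by a Gradient Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Steihaug–Toint algorithm ends its inner CG iteration when the gradient of the model has dropped by a forcing factor. Known regularity proofs test the data residual instead. We show that the original algorithm is not a regularization method if its forcing terms stay away from 1, its inner iterations are not capped, and its outer iteration is stopped by the discrepancy principle. It fails, for generic solutions near the initial guess, on every injective compact linear operator of infinite rank whose consecutive singular values have bounded ratios. We then classify the inner tests that use only relative gradient norms by a single number $\Theta$. Under the tangential cone condition with constant $d$, the algorithm regularizes if $2d+\frac{27}{16}\Theta d^4<1$. It can diverge even for exact data once $d>(1+o(1))\Theta^{-1/4}$, where $o(1)$ refers to $\Theta\to\infty$. Steihaug's test has $\Theta=\infty$. One extra scalar makes $\Theta$ finite, and the corrected algorithm is of optimal order for linear problems.

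**Key Words.** Ill-posed problems, trust region-CG method, forcing term, conjugate residuals, regularity

**AMS Subject Classifications:** 65J15, 65J20, 65K10, 65F10

## 1 Introduction

Many inverse problems lead to an operator equation
$$F(x)=y \tag{1}$$
between real Hilbert spaces $X$ and $Y$, whose solution $x^+$ does not depend continuously on $y$. The available data $y_\delta$ satisfy
$$\|y_\delta-y\|\le\delta. \tag{2}$$
A method is *regular*, or a regularization method, if its output approaches a solution as $\delta\to0$, whatever the noise. We use the usual tangential cone condition [11].

**Assumption 1.1** *$F$ is continuously Fréchet differentiable in an open ball $\mathcal B$ centered at $x^+$, and for some $0\le d<1$,*
$$\|F(x)-F(\hat x)-F'(\hat x)(x-\hat x)\|\le d\,\|F(x)-F(\hat x)\|,\qquad x,\hat x\in\mathcal B. \tag{3}$$

If (3) holds with $C\|x-\hat x\|$ in place of $d$, we speak of *Hanke's condition* [10]. In that case $d$ can be made arbitrarily small by shrinking $\mathcal B$.

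A standard way to minimize $\|F(x)-y_\delta\|^2$ is the trust region-CG algorithm of Steihaug [20] and Toint [21]. Put $A=F'(x_k)$ and $u=y_\delta-F(x_k)$. The algorithm applies conjugate gradients to $A^*A\xi=A^*u$ until the trust region boundary is reached or
$$\|A^*(u-A\xi)\|\le\eta_k\|A^*u\|. \tag{4}$$
The numbers $\eta_k$ are the forcing terms of inexact Newton methods [6, 7].

Wang and Yuan [22] proposed to view the trust region-CG algorithm as a regularization method without a penalty term. Following Hanke [10], however, they replace (4) by the test
$$\|u-A\xi\|\le q\|u\|,\qquad 0<q<1. \tag{5}$$
The theory of inexact Newton regularization [10, 13, 15, 19] rests on (5), and the regularizing trust region methods of [1, 2] also control the linearized data residual. A condition on the model gradient appears in [3], for an elliptical trust region and under a different assumption on $F$. To our knowledge it has not been decided whether the algorithm that is used in optimization, with the test (4), is regular.

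We answer this question, and the corresponding one for other tests based on relative gradient norms.

1. **Steihaug's test fails on linear problems.** Let $F$ be linear, compact and injective, with infinitely many singular values whose consecutive ratios are bounded. Then no forcing terms $\eta_k\le\bar\eta<1$ make (4) regular under the outer discrepancy principle (Theorem 6.4). This covers both polynomial and geometric decay of the singular values.

2. **One number decides.** To each test we attach a number $\Theta\in[0,\infty]$. As $\Theta\to\infty$, the largest cone constant that the test tolerates lies between $(0.877-o(1))\Theta^{-1/4}$ and $(1+o(1))\Theta^{-1/4}$ (Theorems 5.1 and 6.2). Local convergence holds for all $F$ satisfying Hanke's condition if and only if $\Theta<\infty$ (Corollary 6.3).

3. **The test is easily repaired.** It suffices to insert one scalar into (4), or to use conjugate residuals in place of CG. For small enough $d$, the outer iteration may then even be stopped by an ordinary gradient tolerance. For linear problems, the discrepancy principle gives the optimal order under every Hölder source condition (Theorem 5.2).

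The failure comes from the irregular behavior of CG gradient norms. It is classical that these norms can be prescribed if the matrix may be chosen freely [12, 16]. In Theorem 6.4 the operator is given, the effect must be produced by the noise, and it must survive all earlier outer iterations. The repair uses the known relation between CG and minimal residual methods [4, 23]. Conjugate residuals were proposed for trust region methods in [5], for reasons unrelated to regularization. Exact arithmetic is assumed throughout.

## 2 A Trust Region-CG Algorithm with a Gradient Test

At the iterate $x_k$ let
$$A_k=F'(x_k),\qquad u_k=y_\delta-F(x_k),\qquad g_k=-A_k^*u_k.$$
The predicted and actual reductions are
$$Pred_k(\xi)=\|u_k\|^2-\|u_k-A_k\xi\|^2,\qquad Ared_k(\xi)=\|u_k\|^2-\|y_\delta-F(x_k+\xi)\|^2.$$

**Algorithm 2.1** *(Outer iteration)*

*STEP 1* Choose $x_0$, $\Delta_0>0$, $0<\tau_0<\tau_2\le3/4$ and $0<\tau_3<\tau_4<1<\tau_1$. Set $k=0$.

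*STEP 2* Stop if $g_k=0$ or the outer stopping rule holds. Otherwise compute a trial step $s_k$ with $\|s_k\|\le\Delta_k$, and $R_k=Ared_k(s_k)/Pred_k(s_k)$.

*STEP 3* Set $x_{k+1}=x_k+s_k$ if $R_k>\tau_0$, and $x_{k+1}=x_k$ if $R_k<\tau_0$. Choose
$$\Delta_{k+1}\in[\tau_3\|s_k\|,\tau_4\Delta_k]\ \text{ if } R_k<\tau_2,\qquad \Delta_{k+1}\in[\Delta_k,\tau_1\Delta_k]\ \text{ if } R_k>\tau_2.$$
At equality either alternative is allowed. Increase $k$ and return to STEP 2.

For $\delta>0$ we consider two outer stopping rules, the discrepancy principle and a gradient tolerance:
$$\|u_k\|\le\tau\delta,\quad\text{where }\tau>\frac{1+d}{1-d}; \tag{D}$$
$$\|g_k\|\le\epsilon_\delta,\quad\text{where }\epsilon_\delta\to0\text{ and }\delta^2/\epsilon_\delta\to0\text{ as }\delta\to0. \tag{G}$$
Rule (G) needs only a rough idea of the noise level. For example, $\epsilon_\delta=C\delta^a$ is allowed for any $C>0$ and $0<a<2$.

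We drop the index $k$ in the inner iteration. Put $r_l=u-A\xi_l$, $\rho_l=\|r_l\|$ and $\gamma_l=\|A^*r_l\|$. Starting from $\xi_0=0$ and $z_0=A^*u$, CG computes, as long as $\gamma_l\ne0$,
$$\xi_{l+1}=\xi_l+\alpha_lz_l,\qquad z_{l+1}=A^*r_{l+1}+\beta_lz_l,\qquad \alpha_l=\frac{\gamma_l^2}{\|Az_l\|^2},\qquad \beta_l=\frac{\gamma_{l+1}^2}{\gamma_l^2}. \tag{6}$$

**Algorithm 2.2** *(Inner iteration, starting with $l=0$)*

*STEP 1* Compute $\xi_{l+1}$. If $\|\xi_{l+1}\|\ge\Delta$, return the point of norm $\Delta$ on the segment $[\xi_l,\xi_{l+1}]$.

*STEP 2* Increase $l$. Return $\xi_l$ if $\gamma_l=0$ or the inner test is met. Otherwise go to STEP 1.

We call the numbers $\pi_j=\gamma_0^2/\gamma_j^2$, $j\ge1$, the *history* of the inner iteration.

**Definition 2.3** *A gradient test is a sequence of open sets $U_l\subset(0,\infty)^l$, $l\ge1$, such that the first $l$ coordinates of a point of $U_{l+1}$ form a point of $U_l$. The test is met when $(\pi_1,\dots,\pi_l)\notin U_l$. Its index is*
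$$\Theta=\sup\{t_1+\dots+t_l:\ l\ge1,\ t\in U_l\},\qquad \sup\emptyset=0.$$

The scalars $\sigma_0=1$, $\sigma_{l+1}=1+\beta_l\sigma_l$ appear in the analysis of [10, 22]. Since $\sigma_l=\gamma_l^2\sum_{j\le l}\gamma_j^{-2}$, we have the following examples for $0<\eta<1$.

| Inner test | Index $\Theta$ |
|---|---|
| Steihaug's test $\gamma_l\le\eta\gamma_0$ | $\infty$ |
| The same, with at most $\ell$ CG steps | $(\ell-1)/\eta^2$ |
| Corrected test $\gamma_l\le\eta\sqrt{\sigma_l}\,\gamma_0$ | $\eta^{-2}-1$ |

If $\Theta<\infty$, Algorithm 2.2 terminates, because $\gamma_j\le\|A\|\|u\|$ bounds each $\pi_j$ from below.

## 3 Properties of Algorithm 2.2

We recall some standard facts [8, 12]. The vectors $A^*r_j$ are mutually orthogonal, and
$$(u,r_j)=\rho_j^2,\qquad \rho_l^2-\rho_{l+1}^2=\alpha_l\gamma_l^2.$$
Moreover $r_l=p_l(AA^*)u$, where $p_l$ minimizes $\|p(AA^*)u\|$ among polynomials of degree at most $l$ with $p(0)=1$. The $p_l$ are orthogonal polynomials for the spectral measure $\nu$ of $A^*u$ with respect to $A^*A$, and $\gamma_l^2=\int p_l^2\,d\nu$. Their zeros are positive and lie in the convex hull of the support of $\nu$.

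**Lemma 3.1** *Let $\gamma_0,\dots,\gamma_{m-1}\ne0$ and $a_j=(\rho_j^2-\rho_m^2)/\gamma_j^2$. Then*
$$\xi_m=A^*\sum_{j<m}a_jr_j,\qquad \|\xi_m\|^2=\sum_{j<m}a_j^2\gamma_j^2,\qquad |p_m'(0)|=\sum_{j<m}a_j, \tag{7}$$
$$\min\Big\{\int p^2d\nu:\ \deg p<m,\ p(0)=1\Big\}=\Big(\sum_{j<m}\gamma_j^{-2}\Big)^{-1}. \tag{8}$$
*The minimizer in (8) is the average of $p_0,\dots,p_{m-1}$ with weights proportional to $\gamma_j^{-2}$.*

*Proof.* By (6), $z_l=\gamma_l^2\sum_{j\le l}\gamma_j^{-2}A^*r_j$. Multiplying by $\alpha_l$ and summing over $l<m$ gives the first formula, and orthogonality gives the second. The same computation for the polynomials gives $1-p_m(\lambda)=\lambda\sum a_jp_j(\lambda)$, hence the third.

For (8), write $p=\sum c_jp_j$ and minimize $\sum c_j^2\gamma_j^2$ subject to $\sum c_j=1$. Q.E.D.

In particular, $\|\xi_m\|$ increases with $m$. The next lemma says that CG never increases the low part of the spectrum of the residual.

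**Lemma 3.2** *Let $E_t$ be the spectral projector of $AA^*$ for $[0,t]$. Then $\|E_tr_l\|\le\|E_tu\|$ for all $t>0$ and all $l$.*

*Proof.* Write $p_l=\prod(1-\lambda/\zeta_i)$, and let $\tilde p$ be the product of the factors with $\zeta_i>t/2$. Then $|\tilde p|\le1$ on $[0,t]$ and $|\tilde p|\le|p_l|$ on $(t,\infty)$. By the minimality of $p_l$,
$$\|r_l\|^2\le\|\tilde p(AA^*)u\|^2\le\|E_tu\|^2+\|(I-E_t)r_l\|^2.\qquad\text{Q.E.D.}$$

**Definition 3.3** *Let $\Theta<\infty$. A step $s$ is admissible if it lies in the convex hull of $\xi_0,\dots,\xi_m$ for some $m\ge1$ with $\gamma_0,\dots,\gamma_{m-1}\ne0$ and $\pi_1+\dots+\pi_{m-1}\le\Theta$, and if*
$$\|s\|\le\Delta,\qquad Pred(s)\ge\gamma_0\min\{\Delta,\gamma_0/\|A\|^2\}. \tag{9}$$

Algorithm 2.2 with a test of index at most $\Theta$ produces admissible steps. Indeed, its path begins with a segment in the direction $A^*u$ of length at least $\gamma_0/\|A\|^2$, and $Pred$ increases along the path. This gives Powell's condition (9), see [18]. The test may change from one outer iteration to the next.

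**Remark 3.4** The conjugate residual method for $A^*A\xi=A^*u$, which is LSMR [9], minimizes $\|A^*(u-A\xi)\|$ over the Krylov spaces. By Lemma 3.1, its $l$-th iterate lies on the segment from its previous iterate to $\xi_l$. Hence $Pred$ also increases along its path. Its first step has direction $A^*u$ and length at least $\gamma_0/\|A\|^2$. By (8), its $l$-th iterate satisfies (4) exactly when the corrected test is met.

Thus truncated conjugate residuals with the *unmodified* test (4) and $\eta_k\ge\eta>0$ produce admissible steps, with $\Theta=\eta^{-2}-1$.

Let $\omega_\Theta\in(0,1/2]$ be the root of
$$2\omega+\tfrac{27}{16}\Theta\omega^4=1. \tag{10}$$
A gradient test gives no lower bound on the linearized residual, so the last inner steps may increase the error. The next theorem shows that the first inner step pays for them.

**Theorem 3.5** *Every admissible step has the form $s=A^*w$ with*
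$$2(u,w)-\|s\|^2\ge2\omega_\Theta\|u\|\|w\|, \tag{11}$$
$$\gamma_0\|s\|\le\sqrt{1+\Theta}\;Pred(s). \tag{12}$$

*Proof.* Both inequalities are preserved by convex combinations, so it suffices to treat $s=\xi_m$ with $w=\sum_{j<m}a_jr_j$. Normalize $\|u\|=1$, and put $\omega=\omega_\Theta$ and $P=Pred(s)=1-\rho_m^2$. Then
$$0\le a_j\gamma_j^2=\rho_j^2-\rho_m^2\le\rho_j^2P.$$
With (7), this gives $\|s\|^2\le P^2(1+\Theta)/\gamma_0^2$, which is (12). It also gives
$$2(u,w)-\|s\|^2-2\omega\|w\|\ \ge\ \sum_{j<m}a_j\big(2\rho_j^2-a_j\gamma_j^2-2\omega\rho_j\big)\ \ge\ \sum_{j<m}a_j\rho_j(\rho_j-2\omega).$$
The term $j=0$ equals $P\gamma_0^{-2}(1-2\omega)$. Every other term is at least
$$-P\gamma_j^{-2}\max_{\rho\ge0}\rho^3(2\omega-\rho)=-\tfrac{27}{16}\omega^4P\gamma_j^{-2}.$$
The sum is therefore at least $P\gamma_0^{-2}(1-2\omega-\frac{27}{16}\Theta\omega^4)=0$. Q.E.D.

## 4 Convergence for Exact Data

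In this section and in Theorem 5.1 we make the following assumption.

**Assumption 4.1** *Assumption 1.1 holds, $x_0\in\mathcal B$, all trial steps are admissible, and $2d+\frac{27}{16}\Theta d^4<1$.*

For the corrected test this allows $d\le0.42$ when $\eta=0.5$, and $d\le0.23$ when $\eta=0.1$.

Fix $\bar\tau$ so large that $d+(1+d)/\bar\tau<\omega_\Theta$. Then $\bar\tau>(1+d)/(1-d)$. Write $s_k=A_k^*w_k$ as in Theorem 3.5. We allow $\delta\ge0$, because the estimates will be used again for inexact data.

**Proposition 4.2** *Let $x_k\in\mathcal B$, and let $\hat x\in\mathcal B$ solve (1). Then*
$$\|g_k\|\,\|\hat x-x_k\|\ge\|u_k\|\big((1-d)\|u_k\|-(1+d)\delta\big). \tag{13}$$
*If $\|u_k\|>\bar\tau\delta$, then, with $c_0=2(\omega_\Theta-d-(1+d)/\bar\tau)>0$,*
$$\|\hat x-x_k\|^2-\|\hat x-x_k-s_k\|^2\ge c_0\|u_k\|\|w_k\|. \tag{14}$$

*Proof.* By (2) and (3), the vector $e=u_k-A_k(\hat x-x_k)$ satisfies $\|e\|\le d\|u_k\|+(1+d)\delta$. Since $(-g_k,\hat x-x_k)=(u_k,u_k-e)$, we obtain (13). The left side of (14) equals $2(u_k-e,w_k)-\|s_k\|^2$, so (14) follows from (11). Q.E.D.

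Taking $\hat x=x^+$, we see that all trial points stay in $\mathcal B$ as long as $\|u_k\|>\bar\tau\delta$.

**Lemma 4.3** *If Algorithm 2.1 runs forever and $x_k\to x^*\in\mathcal B$, then $g_k\to0$.*

*Proof.* Otherwise $\|g_k\|$ has a positive limit, and (12) gives $Pred_k(s_k)\ge c\|s_k\|$ for large $k$. By the continuity of $F'$ at $x^*$, there is $\epsilon>0$ such that $R_k>\tau_2$ whenever $k$ is large and $\|s_k\|\le\epsilon$. A late reduction of the radius thus leaves $\Delta_{k+1}\ge\tau_3\epsilon$.

Hence $\Delta_k$ is bounded away from zero, and by (9) so is $Pred_k(s_k)$. It also follows that $R_k\ge\tau_2$ infinitely often. These steps are accepted, and each lowers $\|u_k\|^2$ by a fixed amount. This is impossible. Q.E.D.

**Theorem 4.4** *Let Assumption 4.1 hold. For exact data, Algorithm 2.1 either stops at a solution of (1) or converges to one. For $\delta>0$, it cannot run forever with $\|u_k\|>\bar\tau\delta$.*

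*Proof.* If $\delta=0$ and $g_k=0$, then $u_k=0$ by (13). It remains to consider an infinite run with $\|u_k\|>\bar\tau\delta$ for all $k$. We use the argument of [11].

Put $e_k=x^+-x_k$. Both $\|e_k\|$ and $\|u_k\|$ are nonincreasing. For $i<k$, (3) gives
$$\|A_ie_k\|\le(1+d)\big(\|y-F(x_i)\|+\|F(x_k)-F(x_i)\|\big)\le8\|u_i\|.$$
Let $j<k$. Summing over the accepted steps with $j\le i<k$ and using (14), we get
$$\|x_k-x_j\|^2=\|e_j\|^2-\|e_k\|^2-2\sum_i(A_ie_k,w_i)\le\Big(1+\frac{16}{c_0}\Big)\big(\|e_j\|^2-\|e_k\|^2\big).$$
So $x_k$ converges to some $x^*\in\mathcal B$. Lemma 4.3 and (13) now give
$$\bar\tau\delta\le\|y_\delta-F(x^*)\|\le\frac{1+d}{1-d}\,\delta.$$
Therefore $\delta=0$ and $F(x^*)=y$. Q.E.D.

## 5 Regularity for Inexact Data

**Theorem 5.1** *Let Assumption 4.1 hold, and use either rule (D) or rule (G). For all sufficiently small $\delta>0$, Algorithm 2.1 is well defined and terminates. Every sequence of outputs with $\delta_n\to0$ has a subsequence that converges to a solution of (1). If $x^+$ is the only solution in $\mathcal B$, the outputs converge to $x^+$.*

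*Proof.* Take any runs $(x_k^n,\Delta_k^n)$ with noise levels $\delta_n\to0$. It suffices to prove all the assertions along a subsequence. Let $k_n$ be the first index at which the stopping rule holds or the residual is at most $\bar\tau\delta_n$. It is finite by Theorem 4.4.

*Step 1: a subsequence of $x^n_{k_n}$ converges to a solution $x^*$.* The algorithm is discontinuous in the data, so we extract a limiting run, in the spirit of [14]. Suppose that along a subsequence we have $k\le k_n$, $x_k^n\to x_k$ and $\Delta_k^n\to\Delta_k>0$. This is true for $k=0$.

If $F(x_k)=y$, then (14) gives $\|x_{k_n}^n-x_k\|\le\|x_k^n-x_k\|\to0$, and Step 1 is complete.

Otherwise the gradient at $x_k$ for exact data is nonzero by (13), and $k<k_n$ for large $n$. In the $k$-th inner iterations, $\gamma_0$ is then bounded below and all $\gamma_j$ are bounded above, uniformly in $n$. By admissibility, $m$ is bounded and $\gamma_0,\dots,\gamma_{m-1}$ stay away from zero. The recurrences (6) are continuous under these conditions.

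Pass to a subsequence on which $m$ and the alternatives taken in STEP 3 are constant, and on which the convex weights and $\Delta_{k+1}^n$ converge. The trial steps converge to an admissible step for exact data. Its predicted reduction is positive by (9), so the ratios converge too. The limit obeys STEP 3, and $\Delta_{k+1}>0$.

If this induction never ends, it yields a run for exact data, which converges to a solution $x^*$ by Theorem 4.4. Along a diagonal subsequence, (14) gives
$$\limsup_n\|x_{k_n}^n-x^*\|\le\|x_k-x^*\|\quad\text{for every }k.$$
This proves Step 1.

*Step 2: the remaining iterations.* Suppose the algorithm continues beyond $k_n$, and omit the superscript $n$. Then $\|u_{k_n}\|\le\bar\tau\delta$. For $k\ge k_n$ the numbers $P_k=Pred_k(s_k)$ therefore satisfy
$$P_k\le\bar\tau^2\delta^2,\qquad \sum_{k\ge k_n\text{ accepted}}P_k\le\bar\tau^2\delta^2/\tau_0. \tag{15}$$

Under (G), inequality (12) gives $\|s_k\|\le\sqrt{1+\Theta}\,P_k/\epsilon_\delta$. All later iterates and trial points thus lie within $C\delta^2/\epsilon_\delta$ of $x_{k_n}$.

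Under (D), inequality (13) gives $\|g_k\|\|x_k-x^*\|\ge c\delta^2$ before termination. By (12),
$$\|s_k\|\le C\|x_k-x^*\|\,P_k/\delta^2.$$
By (15), all later iterates and trial points lie within $C'\|x_{k_n}-x^*\|$ of $x^*$. The constants do not depend on $n$.

In both cases these points stay in $\mathcal B$ for large $n$ and tend to $x^*$ as $n\to\infty$. For fixed large $n$, the accepted steps have finite total length, and $\|g_k\|$ is bounded away from zero before termination. Lemma 4.3 therefore excludes an infinite run. Q.E.D.

For linear problems $d=0$, so every finite $\Theta$ is allowed. In that case Nemirovskii's optimal rate for a single CG run [17] survives the restarts and truncations.

**Theorem 5.2** *Let $F=A$ be bounded and linear, and let $x^+-x_0=(A^*A)^\mu v$ with $\mu>0$. Let the steps be admissible for some $\Theta<\infty$, and use (D) with any $\tau>1$. Then the algorithm stops at a finite index $K$, and*
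$$\|x_K-x^+\|\le C(\mu,\tau,\Theta)\,\|v\|^{\frac1{2\mu+1}}\,\delta^{\frac{2\mu}{2\mu+1}}.$$

*Proof.* The case $v=0$ is trivial, so by scaling let $\|v\|=1$. Put $\kappa=2/(2\mu+1)$. Every step is accepted and $\Delta_k\ge\Delta_0$. Lemma 3.2 and convexity give, for all $t>0$,
$$\|E_tu_k\|\le\|E_tu_0\|\le\delta+t^{\mu+1/2}.$$
If $\|u_k\|>\tau\delta$, choose $t^{\mu+1/2}=\frac12(1-1/\tau)\|u_k\|$. Then
$$\|g_k\|^2\ge t\,\|(I-E_t)u_k\|^2\ge c\|u_k\|^{2+\kappa}. \tag{16}$$
Together with (9), this proves termination.

We have $u_{k+1}=Q_k(AA^*)u_k$, where $Q_k$ is a convex combination of CG polynomials $p_l$. By (7) and (16), each of them satisfies
$$|p_l'(0)|\le(1+\Theta)\,Pred_k(\xi_l)/\|g_k\|^2\le C\delta^{-\kappa}. \tag{17}$$
Since $Pred_k$ is concave,
$$\sum_{k<K}|Q_k'(0)|\le C\sum_{k<K}\frac{\|u_k\|^2-\|u_{k+1}\|^2}{\|u_k\|^{2+\kappa}}\le C\delta^{-\kappa}. \tag{18}$$
Here the last term of the middle sum is at most $(\tau\delta)^{-\kappa}$, and the others add up to at most $\int_{\tau^2\delta^2}^\infty t^{-1-\kappa/2}dt$.

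Let $T=C\delta^{-\kappa}$ bound both (17) and (18). On $[0,1/T]$ we have $0\le p_l\le1$ and $1-p_l(\lambda)\le|p_l'(0)|\lambda$. Hence $Q=\prod_{k<K}Q_k$ satisfies $0\le Q\le1$ and $1-Q(\lambda)\le T\lambda$ there. With $G(\lambda)=(1-Q(\lambda))/\lambda$,
$$x^+-x_K=Q(A^*A)(A^*A)^\mu v-G(A^*A)A^*(y_\delta-y).$$
The spectral part of this vector in $[0,1/T]$ has norm at most $T^{-\mu}+\sqrt T\delta$. The remaining part has norm at most $\sqrt T\|A(x^+-x_K)\|\le\sqrt T(\tau+1)\delta$. Q.E.D.

## 6 Counterexamples

### 6.1 Prescribing the history

A *model* consists of $m$ distinct nodes $\lambda>0$ and nonzero coefficients $c_\lambda$. It stands for the problem $A=\mathrm{diag}(\sqrt\lambda)$, $u=Ac$, for which $\nu(\{\lambda\})=\lambda^2c_\lambda^2$. CG reaches $c$ after exactly $m$ steps. The history $(\pi_1,\dots,\pi_{m-1})$ depends continuously on the coefficients, and does not change when $A$ or $u$ is rescaled.

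The next lemma shows that tiny components at large nodes can spread one deep drop of the gradient over many steps.

**Lemma 6.1** *Consider a model with the two nodes $a<1$ and $1$, and with history $\pi_1=S$. Let $t_1,\dots,t_l>0$ have sum $S$, let $\Lambda\subset(0,\infty)$ be unbounded, and let $\epsilon>0$. One can add $l-1$ nodes $b\in\Lambda$, $b>1$, with coefficients $c_b>0$, and subtract $\sum c_b$ from $c_a$, so that*
$$\sum b^{3/2}c_b<\epsilon,\qquad |\pi_j-t_j|<\epsilon\quad(1\le j\le l).$$

*Proof.* Take a model with $m\ge2$ nodes and Lagrange basis polynomials $L_\lambda$. By (8) and the Cauchy–Schwarz inequality,
$$\sum_{j<m}\gamma_j^{-2}=\sum_\lambda\frac{L_\lambda(0)^2}{\nu(\{\lambda\})}. \tag{19}$$
Fix $\kappa>0$. Add a node $b$ with coefficient $c_b=\sqrt\kappa\,b^{-m}$, subtract $c_b$ from $c_a$, and let $b\to\infty$ in $\Lambda$. Then $b^{3/2}c_b\to0$, and the new atom of $\nu$ has mass $\kappa b^{2-2m}$.

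The moments of $\nu$ up to order $2m-3$ tend to their old values, while the moment of order $2m-2$ gains $\kappa$. Hence $p_0,\dots,p_{m-1}$ and $\gamma_0,\dots,\gamma_{m-2}$ tend to their old values. The number $\gamma_{m-1}^2$ gains $\kappa$ times the squared leading coefficient of $p_{m-1}$.

The right side of (19) also tends to its old value. Indeed, each old $L_\lambda(0)$ is multiplied by $b/(b-\lambda)$, and the new term is $O(b^{-2})$ because $L_b(0)=O(b^{-m})$.

In the limit, therefore, the last entry of the history is split into two entries with the same sum, and the other entries are unchanged. The choice of $\kappa$ gives any prescribed splitting. Repeat this $l-1$ times, each time with $b$ large enough. Q.E.D.

### 6.2 Divergence for exact data

For $0<\omega<1$, consider the model with nodes $\omega^2,1$ and coefficients $-1,1$. If $M_i$ are the moments of $\nu$, its history is
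$$\pi_1=\frac{M_1^2}{M_0M_2-M_1^2}=f(\omega),\qquad f(\omega):=\frac{(1+\omega^6)^2}{\omega^4(1-\omega^2)^2}.$$

**Theorem 6.2** *Let $0<d<1$, let a gradient test have index $\Theta>f(d/(1+d))$, and let $0<\theta<\Delta_0/4$. There is a compact, injective $C^\infty$ map $F:\ell^2\to\ell^2$ with $F(0)=0$ that satisfies (3) on the whole space, and there is an $x_0$ with $\theta\le\|x_0\|\le2\theta$, such that the following holds. For the exact data $y=0$, Algorithms 2.1 and 2.2 accept every step and $F(x_k)\to0$, but*
$$x_k\rightharpoonup0,\qquad \|x_k\|=\|x_0\|\quad\text{for all }k.$$
*In particular, no outer stopping rule makes the method regular.*

*Proof.* We construct iterates that are successive shifts of one vector.

Put $\omega_0=d/(1+d)<1/2$. Choose $t\in U_l$ with sum $S>f(\omega_0)$, and then $\omega<\omega_0$ with $f(\omega)=S$. Fix $\epsilon\in(0,1/2)$ with $\omega(1+2\epsilon)^2\le\omega_0$.

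Apply Lemma 6.1 to the model above, with $\Lambda=\{\omega^{-2n}:n\ge1\}$. Take its tolerance at most $\epsilon$, and so small that the new history lies in $U_l$. Let $c(n)$, $-1\le n\le N$, be the coefficient at $\omega^{-2n}$, with $c(n)=0$ if that node is absent. Then
$$\sum_{n\ge-1}c(n)=0,\qquad c(0)=1,\qquad \sum_{n\ge1}\omega^{-n}c(n)<\epsilon.$$
The sums $X_n=\sum_{i\ge n}c(i)$ therefore satisfy
$$X_0\ge1,\qquad 0\le X_n\le\epsilon\ \ (n\ge1),\qquad \sum_{n\ge0}\omega^{-n}X_n\le1+2\epsilon. \tag{20}$$

Let $(v_i)_{i\ge-N}$ be an orthonormal basis, and define
$$Av_i=\omega^iv_i,\qquad x_k=\theta\sum_{n=0}^NX_nv_{k-n}\quad(k\ge0).$$
Choose a smooth function $\varphi$ with $\varphi=0$ on $(-\infty,\epsilon]$, $\varphi=1$ on $[1,\infty)$, and $0\le\varphi'\le1+2\epsilon$. Put
$$F(x)=Ax-\sum_{k\ge0}\varphi\big((x,v_k)/\theta\big)\,Ax_{k+1}.$$
The sum is locally finite, so $F$ is smooth. It is compact because $A$ is compact and $\sum\|Ax_k\|<\infty$.

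*The cone condition.* Define $Bv_k=\theta^{-1}\omega^{-k}Ax_{k+1}$ for $k\ge0$, and $Bv_k=0$ for $k<0$. This operator is a sum of shifts with weights $\omega^{1-n}X_n$, so $\|B\|\le\omega(1+2\epsilon)$ by (20). For any $x,\hat x$,
$$F(x)-F(\hat x)=(I-BD)A(x-\hat x),\qquad F'(\hat x)=(I-B\hat D)A. \tag{21}$$
Here $D$ and $\hat D$ are diagonal. Their entries are difference quotients and derivatives of $\varphi$, and so lie in $[0,1+2\epsilon]$. Thus $\|BD\|$ and $\|B(D-\hat D)\|$ are at most $\omega_0$. It follows that $F$ is injective and satisfies (3) with constant $\omega_0/(1-\omega_0)=d$.

*The iteration.* By (20), $F'(x_k)=A$ and $F(x_k)=A(x_k-x_{k+1})$. Moreover,
$$x_k-x_{k+1}=\theta\sum_{n=-1}^Nc(n)v_{k-n}.$$
The inner problem at $x_k$ is thus a rescaled copy of our model. Its history lies in $U_l$, and its solution $x_{k+1}-x_k$ has norm at most $4\theta<\Delta_0$. So CG runs until it reaches this solution.

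Since $\|F(x_{k+1})\|=\omega\|F(x_k)\|$, the ratio is $R_k=1-\omega^2>3/4$. The step is accepted and the radius does not decrease. The algorithm therefore generates the sequence $(x_k)$. Q.E.D.

As $\Theta\to\infty$, (10) gives $\omega_\Theta\sim(16/27)^{1/4}\Theta^{-1/4}$, while $f(\omega)\sim\omega^{-4}$ as $\omega\to0$. This proves the two bounds stated in the Introduction. In particular, Steihaug's test with a cap of $\ell$ inner steps tolerates cone constants of exactly the order $\eta^{1/2}\ell^{-1/4}$ as $\ell\to\infty$.

**Corollary 6.3** *For a gradient test, the following are equivalent.*

*(i) $\Theta<\infty$.*

*(ii) For every $C^1$ map $F$ satisfying Hanke's condition near $x^+$, the iterates for exact data converge to a solution from every $x_0$ close enough to $x^+$.*

*Proof.* If (i) holds, shrink $\mathcal B$ and apply Theorem 4.4.

Let $\Theta=\infty$. In the preceding construction, $\omega$ can then be arbitrarily small. Fix $\epsilon=1/4$ and $\varphi$, and construct maps $F_j$ with $\theta_j\to0$ and $\omega_j\le\min\{\theta_j,1/5\}$. In (21) we have
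$$\|B\|\le2\theta_j,\qquad \|BD\|\le\tfrac12,\qquad \|D-\hat D\|\le\|\varphi''\|_\infty\|x-\hat x\|/\theta_j.$$
So all $F_j$ satisfy Hanke's condition with $C=4\|\varphi''\|_\infty$.

Multiply $F_j$ by a positive constant so that $\sup\|F_j'\|\le2^{-j}$. The direct sum of these maps is $C^1$ and satisfies the same condition. An iteration started in the $j$-th summand stays there. Hence there are divergent iterations starting arbitrarily close to the solution $0$. Q.E.D.

Applied to $U_l=(0,1)^l$, this construction gives inner iterations with $\gamma_l>\gamma_0$ until exact termination. A single map $F$ therefore defeats (4) for *all* forcing sequences $\eta_k\le1$.

### 6.3 Failure on linear problems

For a given method, let $\mathcal E(x^+,\delta)$ be the supremum of the error of its output over all data satisfying (2). A run that does not terminate counts as an infinite error.

**Theorem 6.4** *Let $F=A$ be linear, compact and injective, with infinitely many distinct singular values $\varsigma_1>\varsigma_2>\cdots$ such that $\inf_i\varsigma_{i+1}/\varsigma_i>0$. Let $x_0=0$. Use the test (4), with forcing terms $0\le\eta_k\le\bar\eta<1$ selected by any fixed rule, and use (D) with any $\tau>1$.*

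*(a) For all $x^+$ in a dense $G_\delta$ subset of the ball $\|x^+\|<\Delta_0/2$,*
$$\limsup_{\delta\to0}\mathcal E(x^+,\delta)\ge\Delta_0/2.$$

*(b) Let $\mu>0$. For all $v$ in a dense $G_\delta$ subset of $\{v:\|(A^*A)^\mu v\|<\Delta_0/2\}$,*
$$\limsup_{\delta\to0}\ \delta^{-\frac{2\mu}{2\mu+1}}\,\mathcal E\big((A^*A)^\mu v,\delta\big)=\infty.$$

*Proof.* Let $G_j$ be the set of $x^+$ in the ball for which there are $\delta<1/j$ and data with $\|y_\delta-Ax^+\|<\delta$ whose output has error greater than $\Delta_0/2$. This set is open. By Baire's theorem, (a) follows if it is dense.

Let $\bar x$ be a sum of eigenvectors of $A^*A$ for $n\ge1$ distinct eigenvalues, and let $\epsilon>0$ satisfy $\|\bar x\|+\epsilon<\Delta_0/2$. We find a point of $G_j$ at distance $\epsilon$ from $\bar x$. The data will be chosen so that the algorithm returns, in the limit, the unregularized solution.

*Step 1: the data.* For some $B>1$, every interval $[t,Bt]$ with $t$ small contains an eigenvalue of $A^*A$. A diagonal argument gives eigenvalues $\lambda_N\to0$ and a set $\Lambda\subset(0,\infty)$, with $1\in\Lambda$, $\inf\Lambda=0$ and $\sup\Lambda=\infty$, having the following property. Each $b\in\Lambda$ is the limit of numbers $b_N$ such that $\lambda_Nb_N$ is an eigenvalue. We take $b_N=1$ for $b=1$. Let $v_b^N$ be corresponding unit eigenvectors.

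Put $c=3\Delta_0/(4\epsilon)>3/2$, and choose $a\in\Lambda$ with $\sqrt a\,c\le1/(8\tau)$. Apply Lemma 6.1 to the model $c_a=c$, $c_1=1$, with many equal $t_j$. We obtain a model with $m$ nodes in $\Lambda$ such that
$$\sum_{b>1}b^{3/2}c_b<\frac1{8\tau},\qquad \pi_l<\frac1{8(n+1)}\quad(1\le l<m). \tag{22}$$
Summing over all $m$ nodes, define
$$x_N^+=\bar x+\epsilon v_1^N,\qquad \hat x_N=\bar x+\epsilon\sum_bc_bv_b^N,\qquad y_{\delta_N}=A\hat x_N,\qquad \delta_N=\frac{\epsilon\sqrt{\lambda_N}}{2\tau}.$$
For large $N$, orthogonality and (22) give
$$\|y_{\delta_N}-Ax_N^+\|<\delta_N,\qquad \|\hat x_N\|<\Delta_0,\qquad \|\hat x_N-x_N^+\|\ge\epsilon\big(c-\tfrac18\big)>\frac{\Delta_0}2.$$
It remains to show that the output differs from $\hat x_N$ by $\epsilon\cdot o(1)$ along a subsequence.

The data are exact for $\hat x_N$. By (7), each inner iterate has the form $\xi=A^*w$ with $2(u,w)\ge\|\xi\|^2$. So $\|\hat x_N-x_k\|$ does not increase. The inner iterates have norm at most $\|\hat x_N-x_k\|<\Delta_0$, and $R_k=1$. Thus every step is accepted and the boundary is never reached.

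Now divide $A$ by $\sqrt{\lambda_N}$ and the vectors of $X$ by $\epsilon$, and rescale the data accordingly. Rule (D) becomes $\|u_k\|\le1/2$. The problem has $m$ *low* nodes, which tend to those of the model, and $n$ *high* nodes, the smallest of which is $h_N\to\infty$.

*Step 2: locating an iteration that acts on the low nodes.* Let $Q_k$ be the residual polynomial of the $k$-th outer step. Put $T_k=|Q_k'(0)|$, the sum of the reciprocals of its zeros, and $\vartheta_k=\eta_k\|g_k\|$. Then $\deg Q_k\le n+m$ and
$$\|g_{k+1}\|\le\vartheta_k\le\bar\eta\|g_k\|. \tag{23}$$
By Lemma 3.2, the squared norm of the low part of the residual never exceeds its initial value, which is less than 2. Hence $\rho_l^2\le2+\gamma_l^2/h_N$ in every inner iteration. Also $\gamma_l>\vartheta_k$ for $l<\deg Q_k$. So (7) gives
$$T_k\le(\deg Q_k)\big(h_N^{-1}+2\vartheta_k^{-2}\big). \tag{24}$$

Choose $\kappa\in(0,1/4]$ so that (22) persists when the coefficients of the model are multiplied by arbitrary factors in $[1-\kappa,1]$. Put $t_0=\kappa/(2b_{\max})$, where $b_{\max}$ is its largest node.

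As long as $T_0+\dots+T_{k-1}\le t_0$, the product $Q_0\cdots Q_{k-1}$ lies in $[1-\kappa,1]$ at the low nodes. Then $\|u_k\|$ and $\|g_k\|$ are at least $3/4$, so the algorithm does not stop at $x_k$. Since $\|g_0\|=O(h_N)$, (23) shows that there is a first index $k_N=O(\log h_N)$ with $T_0+\dots+T_{k_N}>t_0$.

By (23) and (24),
$$T_{k_N-i}\le(n+m)\big(h_N^{-1}+4\bar\eta^{\,2i-2}\big),\qquad 1\le i\le k_N.$$
For a suitable fixed $I$ and all large $N$, the terms with $i>I$ add up to less than $t_0/2$. Hence there is an index $k=k(N)\le k_N$ with
$$T_k\ge\frac{t_0}{2(I+1)}. \tag{25}$$

*Step 3: this iteration solves the whole problem in the limit.* By (24) and (25), $\vartheta_k$ is bounded. Let $\nu_N$ be the spectral measure of $g_k$. Pass to a subsequence on which:

- $\vartheta_k\to\vartheta$, and $\deg Q_k$ is constant;
- the low part of $\nu_N$ tends to the measure $\nu$ of a model that satisfies (22);
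- exactly $l$ zeros of $Q_k$ have finite limits, and the others tend to infinity.

The finite limits are at least $a$, and $l\ge1$ by (25). Our choices also give
$$\nu(\mathbb R)\ge9/16,\qquad \int\lambda\,d\nu\le9/8. \tag{26}$$

Factor $Q_k=Q^-Q^+$ with $Q^\pm(0)=1$, where $Q^-$ carries the $l$ bounded zeros. Then $Q^+\to1$ locally uniformly, and $Q^-$ tends to a polynomial $q$ of degree $l$.

For any polynomial $p$ of degree less than $l$, orthogonality gives $\int Q_kQ^+p\,d\nu_N=0$. The high nodes contribute $\int_{\lambda\ge h_N}Q_k^2\,(p/Q^-)\,d\nu_N$ to this integral. By (23), that contribution is at most
$$\vartheta_k^2\sup_{\lambda\ge h_N}|p(\lambda)/Q^-(\lambda)|\to0$$
in absolute value. Consequently
$$\int qp\,d\nu=0\quad\text{whenever }\deg p<l. \tag{27}$$

Suppose $l<m$. Then $q$ is the $l$-th CG polynomial of $\nu$. By (22), (23) and (26),
$$\vartheta^2\ge\int q^2d\nu>8(n+1)\,\nu(\mathbb R)>4(n+1). \tag{28}$$
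We show that this is impossible.

If $\deg Q_k>n$, the inner gradients $\gamma_0,\dots,\gamma_n$ all exceed $\vartheta_k$. Insert into (8) the polynomial of degree $n$ that equals 1 at zero and vanishes at the high nodes. It is bounded by 1 at the low nodes, so in the limit $\vartheta^2\le(n+1)\nu(\mathbb R)$. This contradicts (28).

If $\deg Q_k\le n$, then (24) gives $|q'(0)|\le2n/\vartheta^2$. On the other hand, (7) and (26) give
$$|q'(0)|\ge\alpha_0=\nu(\mathbb R)\Big/\int\lambda\,d\nu\ge\frac12.$$
Hence $\vartheta^2\le4n$, which again contradicts (28).

Thus $l\ge m$, and (27) forces $q$ to vanish at all $m$ nodes. The low parts of $\hat x_N-x_{k+1}$ and $u_{k+1}$ therefore tend to zero. So do their high parts, because $\|g_{k+1}\|$ is bounded and $h_N\to\infty$. For large $N$ the algorithm stops at $x_{k+1}$, and this point is at rescaled distance $o(1)$ from $\hat x_N$. This proves (a).

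For (b), let $\bar x=(A^*A)^\mu\bar v$ with $\|\bar x\|<\Delta_0/2$, and take $c\ge2$ arbitrary. Replace $\epsilon$ by $\epsilon\lambda_N^\mu$ in the definitions of $x_N^+$, $\hat x_N$ and $\delta_N$, and in the rescaling. Then $x_N^+=(A^*A)^\mu(\bar v+\epsilon v_1^N)$, and $\|\hat x_N\|<\Delta_0$ for large $N$.

Steps 2 and 3 are unchanged, except that $\|g_0\|=O(h_N^{1+\mu})$. The error is eventually at least $c\epsilon\lambda_N^\mu/2$. Its quotient by $\delta_N^{2\mu/(2\mu+1)}$ is at least $c\,\epsilon^{1/(2\mu+1)}/2$, which can be made arbitrarily large. Baire's theorem, applied to $v$, completes the proof. Q.E.D.

## 7 Conclusion

With its original inner test and no cap on the inner iterations, the Steihaug–Toint algorithm is not a regularization method. It can fail on linear problems under the discrepancy principle, and on nonlinear problems satisfying Hanke's condition under any outer stopping rule. The test bounds each $\pi_j$ separately, whereas regularity needs a bound on their sum. Replacing $\gamma_l\le\eta\gamma_0$ by $\gamma_l\le\eta\sqrt{\sigma_l}\,\gamma_0$ supplies that bound with no further operator evaluations.

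Our upper and lower bounds for the critical cone constant differ asymptotically by the factor $(27/16)^{1/4}<1.14$. Theorem 6.4 concerns worst-case noise and says nothing about random noise. Convergence rates of the corrected algorithm have been proved here only for linear problems.
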